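\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\dB}{d_{\rm B}}
\newcommand{\DB}{\Delta_{\rm B}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}
\title{The Reliability Function Can Be Nearly Twice\\
the Best Minimum Bhattacharyya Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete memoryless channel with positive transition probabilities, the
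reliability function $E(R)$ agrees, in the limit of zero rate, with the best
normalized minimum Bhattacharyya distance $\DB(R)$ of a code. In this limit it
is attained by the stochastic decoder that samples a codeword in proportion to
the square root of its likelihood. We show that both facts can fail at positive
rates. For every $\epsilon>0$, we construct a channel with positive transition
probabilities, and an interval of positive rates, on which
$\DB(R)\le(\frac12+\epsilon)E(R)$. The constant in the classical inequality
$E(R)\le2\DB(R)$ is therefore the best possible. On this channel and at these
rates, Gallager's bound misses the reliability function by nearly a factor of
two, whichever code it is applied to. Moreover, for every $0<\beta\le1$, no code
sequence has an exponent above $(\beta+\epsilon)E(R)$ if the decoder samples
according to the $\beta$--th power of the likelihood. Hence no $\beta<1$
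suffices for optimal decoding below the critical rate on all channels. The
alphabets of our channels depend on $\epsilon$ and are very large.
\end{abstract}

\section{Introduction}

Following Barg and Forney \cite{BF02}, Merhav \cite{trc} derived the error
exponent of the typical random code for a discrete memoryless channel (DMC)
under generalized likelihood decoding \cite{gld}. In its matched version, this
decoder draws a codeword with probability proportional to the $\beta$--th power
of its likelihood. It is known that $\beta=1$ loses at most a factor of two in
error probability relative to maximum likelihood (ML) decoding \cite{LCV17}.
The Lagrange--dual analysis in \cite{dual} led to a further observation:
smaller values of $\beta$ already give the ML expressions derived there. The
low--rate expressions, which are based on the Bhattacharyya distance, need only
$\beta=\frac12$. Above the critical rate, $\beta=1/(1+\rho)$ is enough, where
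$\rho$ is Gallager's optimizing parameter.

At zero rate and above the critical rate, these expressions give the
reliability function $E(R)$. In between, where $E(R)$ is unknown in general, it
is natural to ask whether the best codes behave in the same way. Is
$\beta=\frac12$ always enough below the critical rate? Is the Bhattacharyya
distance always the quantity that limits $E(R)$?

The second question has a long history. The error exponent for two codewords is
their Chernoff distance, which lies between their Bhattacharyya distance and
twice that distance. Let $\DB(R)$ be the best normalized minimum Bhattacharyya
distance of codes of rate $R$. The results of Shannon, Gallager and Berlekamp
\cite{SGB67} give $E(R)\le2\DB(R)$ in general, and
\begin{equation}
\label{question}
E(R)\le\DB(R)
\end{equation}
for pairwise reversible channels, for which the two distances coincide.
Berlekamp's zero--rate theorem \cite{SGB67} shows that the factor of two also
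disappears as $R\to0$, for every channel whose zero--error capacity vanishes.
Blahut \cite{Blahut77} bounded $E(R)$ at positive rates through the
Bhattacharyya distance, for general channels. Dalai \cite{Dalai13},
\cite{Dalai15} pointed out that this step of the proof needs pairwise
reversibility. Bondaschi and Dalai \cite{BD19} then recovered Blahut's
particular bound by a Ramsey--theoretic argument, which does not establish
(\ref{question}).

On the achievability side, Katsman, Tsfasman and Vl\u{a}du\c{t} \cite{KTV92} and
Dalai and Polyanskiy \cite{DP17} found codes that beat even the multi--letter
expurgated bound. These codes do not violate (\ref{question}). The channels in
\cite{KTV92} are pairwise reversible, and the analysis in \cite{DP17} uses the
union--Bhattacharyya bound. To our knowledge, no channel violating
(\ref{question}) was known.

In this paper, we answer both questions in the negative. For every
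$\epsilon>0$, we construct a DMC with positive transition probabilities and an
interval of rates, below its critical rate, with the following properties.
\begin{enumerate}
\item $\DB(R)\le(\frac12+\epsilon)E(R)$. Thus the factor of two cannot be
replaced by any smaller universal constant.
\item No choice of code makes the union--Bhattacharyya bound, or Gallager's
bound, decay with an exponent above $(\frac12+\epsilon)E(R)$.
\item For every $\beta\in(0,1]$, the best exponent of the likelihood decoder,
optimized over all codes, is within $\epsilon E(R)$ of $\beta E(R)$.
\end{enumerate}
The main work is a converse that holds for all codes. It rests on a joint
distribution $Q$ from which two separated parties cannot simulate the transpose
of $Q$. The alphabets we need are very large, and we make no claim about small
channels.

The paper is organized as follows. Section \ref{nab} contains the notation, the
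definitions, and some general inequalities. Section \ref{mrd} states and
discusses the main result, and Section \ref{proof} proves it.

\section{Notation and Background}
\label{nab}

\subsection{Notation}

Capital letters denote random variables, lower case letters denote their
values, and bold letters denote sequences of length $n$. All random variables
take finitely many values, and logarithms are natural. We write
$[n]=\{1,\ldots,n\}$, $\bE$ for expectation, $H$ for entropy, and $d_{\rm H}$ for
Hamming distance. The total variation distance is
$\|P-P'\|=\frac12\sum_a|P(a)-P'(a)|$. For a random variable $F\ge0$, we put
$\|F\|_\nu=(\bE F^\nu)^{1/\nu}$. The joint empirical distribution of two words
$u,u'$ of the same length is $\hat P_{uu'}$. The transpose of a distribution $Q$
on pairs is $Q^{\rm T}(a,a')=Q(a',a)$.

\subsection{Background}

Let $W$ be a DMC with finite alphabets $\calX$ and $\calY$. Throughout, $W$ is
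{\it positive}, that is, $W(y|x)>0$ for all $x,y$. A code is a set
$\calC_n\subseteq\calX^n$ of $M$ equiprobable codewords. A sequence of codes has
rate $R$ if $\liminf_n\frac1n\ln|\calC_n|\ge R$. For $\beta>0$, define
\[
S_\beta(\bx,\by)=\sum_{\bx'\in\calC_n\setminus\{\bx\}}
\left[\frac{W(\by|\bx')}{W(\by|\bx)}\right]^\beta .
\]
The likelihood decoder with inverse temperature $\beta$ outputs a codeword $\bx$
with probability proportional to $W^\beta(\by|\bx)$. Its error probability is
\begin{equation}
P_\beta(\calC_n)=\frac1M\sum_{\bx\in\calC_n}\sum_{\by}W(\by|\bx)\,
\frac{S_\beta(\bx,\by)}{1+S_\beta(\bx,\by)}.
\end{equation}
Let $E_\beta(R)$ be the supremum of $\limsup_n[-\frac1n\ln P_\beta(\calC_n)]$
over all code sequences of rate $R$. The reliability function $E(R)$ is defined
in the same way from the ML error probability $P_{\rm ML}(\calC_n)$. Since
$P_{\rm ML}\le P_1\le2P_{\rm ML}$ \cite{LCV17}, we have $E_1(R)=E(R)$.

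The Bhattacharyya distance is
$\dB(\bx,\bx')=-\ln\sum_{\by}\sqrt{W(\by|\bx)W(\by|\bx')}$. We define
\begin{equation}
\DB(R)=\sup\ \limsup_{n\to\infty}\ \frac1n
\min_{\bx\ne\bx'\in\calC_n}\dB(\bx,\bx'),
\end{equation}
where the supremum is again over all code sequences of rate $R$. The functions
$E$, $E_\beta$ and $\DB$ are non--increasing, and they are finite for $R>0$.
Finally, for $s>0$ and $0<\rho\le1$, Gallager's upper bound \cite{Gallager65} for
a given code is
\begin{equation}
\bar P_{s,\rho}(\calC_n)=\frac1M\sum_{\bx\in\calC_n}\sum_{\by}
W(\by|\bx)\,S_s^\rho(\bx,\by).
\end{equation}
It dominates both $P_{\rm ML}$ and $P_s$. The union--Bhattacharyya bound is the
case $s=\frac12$, $\rho=1$.

We will compare our result with the following elementary inequalities. Part (a)
is classical \cite{SGB67}, \cite{Dalai13}.

\begin{proposition}
\label{general}
For every positive DMC and every $R>0$:
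\begin{enumerate}
\item[(a)] $E(R)\le2\DB(R)$.
\item[(b)] $E_\beta(R)\ge\beta E(R)-(1-\beta)R$ for $0<\beta\le1$.
\item[(c)] $\limsup_n[-\frac1n\ln\bar P_{s_n,\rho_n}(\calC_n)]\le\DB(R)$ for
every code sequence of rate $R$ and all $s_n>0$, $0<\rho_n\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For any decoder, the error probabilities of two codewords add up to at least
\[
\sum_{\by}\min\{W(\by|\bx),W(\by|\bx')\}\ge\tfrac12e^{-2\dB(\bx,\bx')},
\]
by the Cauchy--Schwarz inequality. In the better half of a code, each error
probability is at most twice the average. Taking the closest pair in this half
proves (a).

The term of $\bx$ in $\bar P_{s,\rho}$ is at least
$\sum_{\by}W^{1-s\rho}(\by|\bx)W^{s\rho}(\by|\bx')$. By the arithmetic--geometric
mean inequality, the terms of $\bx$ and $\bx'$ add up to at least
$2e^{-\dB(\bx,\bx')}$. The same halving argument proves (c).

For (b), we may keep only the best $\lceil e^{nR}\rceil$ codewords if there are
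more. H\"older's inequality gives $S_\beta\le M^{1-\beta}S_1^\beta$, so that
\[
\frac{S_\beta}{1+S_\beta}\le M^{1-\beta}(\min\{1,S_1\})^\beta
\le M^{1-\beta}\left(\frac{2S_1}{1+S_1}\right)^\beta .
\]
By Jensen's inequality,
$P_\beta\le M^{1-\beta}(2P_1)^\beta\le M^{1-\beta}(4P_{\rm ML})^\beta$.
\end{proof}

\section{Main Result and Discussion}
\label{mrd}

\subsection{Main Result}

\begin{theorem}
\label{main}
For every $\epsilon>0$, there exist a positive DMC with finite alphabets and
rates $0<R_1<R_2$ such that, for every $R\in[R_1,R_2]$,
\begin{align}
\DB(R)&\le\left(\tfrac12+\epsilon\right)E(R),\label{main1}\\
E_\beta(R)&\le(\beta+\epsilon)E(R)\qquad\mbox{for all }0<\beta\le1,\label{main2}\\
R&\le\epsilon E(R).\label{main3}
\end{align}
\end{theorem}

\subsection{Discussion}

By (\ref{main1}) and Proposition \ref{general}(a), the smallest constant $c$
such that $E(R)\le c\DB(R)$ for all positive DMCs and all positive rates is
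exactly $2$. Consequently, an upper bound on the minimum Bhattacharyya distance
need not be an upper bound on $E(R)$. Each such bound requires its own
justification, such as the one in \cite{BD19}.

Proposition \ref{general}(c) turns (\ref{main1}) into a limitation on
achievability proofs. The random coding exponent and the expurgated exponents,
with any number of letters, are obtained by showing that some code has a small
$\bar P_{s,\rho}$. They are therefore at most $\DB(R)$. In particular, for
$\epsilon<\frac12$, the rates in Theorem \ref{main} lie below the critical rate.
The examples of \cite{KTV92} and \cite{DP17} show that one may need better codes
than those given by expurgation. On our channels, no code suffices as long as a
single Chernoff parameter is used for all ordered pairs of codewords.

Next, consider the dependence on $\beta$. Proposition \ref{general}(b), together
with (\ref{main2}) and (\ref{main3}), gives
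\begin{equation}
\left|\frac{E_\beta(R)}{E(R)}-\beta\right|\le\epsilon,
\qquad 0<\beta\le1,\quad R_1\le R\le R_2.
\end{equation}
Thus $E_\beta(R)=E(R)$ is possible only if $\beta\ge1-\epsilon$. The value
$\beta=\frac12$ found in \cite{dual} does not carry over from random ensembles to
optimal codes, and neither does any other constant below $1$. This does not
contradict \cite{dual}, whose statements concern the typical random code.

We now describe the idea of the proof. For a pair of input letters, the Chernoff
distance can be nearly twice the Bhattacharyya distance when the best Chernoff
parameter is near $0$ or near $1$. Such a pair has a direction. Two codewords
keep this advantage if nearly all their letter pairs point the same way, and
they lose it if the two directions are equally frequent. We therefore design a
channel on which a suitable code can make every substantial mixture of
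directions expensive.

An input letter consists of a {\it main word} and several {\it reference words}.
Two words point forward if their joint type is close to a fixed distribution
$Q$, and backward if it is close to $Q^{\rm T}$. The channel separates two
letters very well if their main words point one way and a pair of reference
words points the other way. In our code, the reference words are copies of main
words from other positions, so a mixture of directions is detected at many
positions.

The converse must exclude a code that uses its reference words more cleverly,
making them point backward whenever its main words point forward. We show that
such a code would let two separated parties produce $Q^{\rm T}$ from independent
samples of $Q$. For our choice of $Q$, this is impossible.

Several tools in the proof are known. Hypercontractivity \cite{Bonami70},
\cite{AG76} was used as an obstruction to non--interactive simulation by Kamath
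and Anantharam \cite{KA16}, and its asymmetry under transposition is discussed
in \cite{AGKN13}. Our estimate (\ref{level1}) is a form of the level--one
inequality \cite{ODonnell14}. Lemma \ref{pin} is the pinning lemma of
\cite{Montanari08}, \cite{RT12}. Lemma \ref{couple} refines Marton's coupling
\cite{Marton86}, with a freezing step in the spirit of \cite{GLMWZ16}. Copying
symbols along a sampling graph goes back to \cite{ABNNR92}.

We have not tried to optimize the alphabet sizes or the length of the rate
interval. It remains open whether (\ref{question}) can fail for a small input
alphabet, for example a ternary one.

\section{Proof}
\label{proof}

We first define $Q$ and prove that it cannot be reversed. We then state a
combinatorial proposition about a directed distance, prove it, and convert the
distance into a channel.

\subsection{A Distribution That Cannot Be Reversed}

Let $N=10^4$, $\theta=N^{-5}$ and $\nu=1+\theta^2$. Let
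$\calA=\{-1,1\}\times[N^2]$ and $q=|\calA|$. For $a=(a_1,a_2)\in\calA$, let
$\sigma(a)=a_1$, let $r(a)$ be the indicator of $a_2=1$, and let $g=Nr-1/N$.
Under the uniform distribution, $1,\sigma,g$ are orthogonal, $\bE\sigma^2=1$, and
$\bE g^2=1-N^{-2}$. Define
\begin{equation}
Q(a,a')=\frac{1+\theta\sigma(a)g(a')}{q^2}.
\end{equation}
This is a distribution with uniform marginals.

If $(A,A')\sim Q$, then for all non--negative functions $F$ and $G$,
\begin{equation}
\label{hyper}
\bE[F(A)G(A')]\le\|F(A)\|_\nu\,\|G(A')\|_2 .
\end{equation}
Indeed, the left side is $\bE F\,\bE G+\theta\,\bE[F\sigma]\,\bE[Gg]$. By the
Cauchy--Schwarz and Bessel inequalities, it is at most
$\{(\bE F)^2+\theta^2(\bE[F\sigma])^2\}^{1/2}\|G\|_2$. Bonami's two--point
inequality \cite{Bonami70} states that
$(b^2+\theta^2c^2)^{1/2}\le(\bE|b+c\sigma|^\nu)^{1/\nu}$ for all real $b,c$. So
the first factor is at most $\|\bE[F|\sigma]\|_\nu\le\|F\|_\nu$.

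Inequality (\ref{hyper}) extends to any number of independent pairs with law
$Q$. To see this, condition on the last pair, apply the induction hypothesis,
and then apply (\ref{hyper}) to the two resulting norms. By Jensen's inequality,
it also survives independent randomized processing of the two sides.

Given $\xi>0$, call a pair $(u,u')\in\calA^m\times\calA^m$ {\it forward} if
$\|\hat P_{uu'}-Q\|\le\xi$, and {\it backward} if $(u',u)$ is forward. We require
$\xi<\frac12\|Q-Q^{\rm T}\|$. Since $Q$ gives mass $1/q$ to the diagonal, being
forward, backward and equal are then mutually exclusive.

We also need a measure of dependence within a word. Let $Z$ be a random word in
$\calA^m$ and let $V$ be a random variable. Let $\mu_l$ be the conditional law of
$Z_l$ given $V$. Define
\begin{equation}
\Phi_k(Z|V)=\bE\left\|P_{Z_{l_1}\cdots Z_{l_k}|V}
-\mu_{l_1}\times\cdots\times\mu_{l_k}\right\|,
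\end{equation}
where the expectation is over $V$ and independent uniform positions
$l_1,\ldots,l_k\in[m]$.

\begin{lemma}
\label{reverse}
There is an absolute constant $\xi>0$ with the following property. For every
$p>0$, there exist an integer $k\ge2$ and $\delta>0$ such that, for every $m$,
\[
\Pr\{(Z,Z')\mbox{ is backward}\}\le p
\]
whenever the random words $Z,Z'\in\calA^m$ and the random variable $V$ satisfy:
\begin{enumerate}
\item[(i)] given each value of $V$, the words $Z$ and $Z'$ have the same law,
and $\bE[F(Z)G(Z')]\le\|F(Z)\|_\nu\|G(Z')\|_2$ for all $F,G\ge0$;
\item[(ii)] $\Phi_k(Z|V)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma>0$ be an absolute constant, to be fixed at the end. Write $\avg_l$
for $\frac1m\sum_{l=1}^m$. For functions $f,f'$ on $\calA$, put
$f_l=\sum_a\mu_l(a)f(a)$ and
\[
\langle f,f'\rangle=\avg_l f(Z_l)f'(Z'_l),\qquad [f,f']=\avg_l f_lf'_l .
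\]
The form $[\cdot,\cdot]$ is symmetric and non--negative definite. We will show
that a backward pair is incompatible with this fact, outside an event of small
probability.

\medskip\noindent{\it Step 1: two deviation bounds.}
Let $\phi^{(1)},\ldots,\phi^{(m)}$ be functions on $\calA$, possibly depending on
$V$, with absolute values at most $C$. Expanding the square and using (ii), we
get
\begin{equation}
\label{lln}
\bE\Big(\avg_l\big[\phi^{(l)}(Z_l)-\bE(\phi^{(l)}(Z_l)|V)\big]\Big)^2
\le8C^2\delta .
\end{equation}
The same holds for $Z'$.

Next, let $F^{(l)}:\calA\to[0,1]$ and $G^{(l)}:\calA\to[0,2]$ be functions that
may also depend on $V$. With norms taken under $\mu_l$, put
\[
\Lambda=\avg_l F^{(l)}(Z_l)G^{(l)}(Z'_l),\qquad
\bar\Lambda=\avg_l\|F^{(l)}\|_\nu\|G^{(l)}\|_2\le2 .
\]
Fix $V$ and $l_1,\ldots,l_k$, and let $\tau$ be the total variation distance in
the definition of $\Phi_k$. By (i),
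\begin{align*}
\bE\Big[\prod_{i=1}^kF^{(l_i)}(Z_{l_i})G^{(l_i)}(Z'_{l_i})\,\Big|\,V\Big]
&\le\Big(\prod_i\|F^{(l_i)}\|_\nu+\tau^{1/\nu}\Big)
\Big(\prod_i\|G^{(l_i)}\|_2+2^k\sqrt\tau\Big)\\
&\le\prod_i\|F^{(l_i)}\|_\nu\|G^{(l_i)}\|_2+3\cdot2^k\sqrt\tau .
\end{align*}
Averaging over the positions bounds $\bE[\Lambda^k|V]$ by $\bar\Lambda^k$ plus
the average of $3\cdot2^k\sqrt\tau$. Applying Markov's inequality given $V$, and
then averaging over $V$, we obtain
\begin{equation}
\label{moment}
\Pr\{\Lambda>\bar\Lambda+\gamma\}\le
\left(\frac2{2+\gamma}\right)^k+3\left(\frac2\gamma\right)^k\sqrt\delta .
\end{equation}

\medskip\noindent{\it Step 2: comparing the two forms.}
Let $h=g-\sigma/4$, and let $(b,f)$ be one of the three pairs
\[
\left(\tfrac{1+\sigma}2,\,\sigma\right),\qquad(r,r),\qquad(r,h).
\]
In each case $b$ is an indicator. Let $v_l$ be the variance of $f$ under $\mu_l$.
In (\ref{moment}), take $F^{(l)}=b$ and $G^{(l)}=1-\theta(f-f_l)$. Their norms
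are $b_l^{1/\nu}$ and $(1+\theta^2v_l)^{1/2}$. In (\ref{lln}), take
$\phi^{(l)}=(1+\theta f_l)b$ for $Z$, and take $\sigma$ and $h$ for $Z'$. Choose
$k$ large and then $\delta$ small. With probability at least $1-p$, we then have,
for all three pairs,
\begin{align*}
\avg_l(1+\theta f_l)b(Z_l)-\theta\langle b,f\rangle
&\le\avg_l b_l^{1/\nu}(1+\theta^2v_l/2)+\gamma,\\
\avg_l(1+\theta f_l)b(Z_l)&\ge\avg_l b_l+\theta[b,f]-\gamma,
\end{align*}
and also
\begin{equation}
\label{marg}
|[1,\sigma]-\langle1,\sigma\rangle|\le\gamma,\qquad
|[1,h]-\langle1,h\rangle|\le\gamma .
\end{equation}
For $0<w\le1$,
\[
w^{1/\nu}-w=w^{1/\nu}(1-w^{\theta^2/\nu})
\le\theta^2w^{7/8}\ln(1/w)\le3\theta^2w^{3/4}.
\]
Hence, on the same event,
\begin{equation}
\label{level1}
[b,f]-\langle b,f\rangle\le\theta\avg_l b_l^{3/4}(3+v_l/2)+2\gamma/\theta .
\end{equation}

\medskip\noindent{\it Step 3: excluding a backward pair.}
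Suppose that (\ref{marg}) and (\ref{level1}) hold and that $(Z,Z')$ is backward.
The constants in $O(\cdot)$ below are absolute, since $N$ and $\theta$ are fixed.
Computing expectations under $Q^{\rm T}$ gives
\[
\langle\sigma,\sigma\rangle=O(\xi),\qquad
\langle r,r\rangle=N^{-4}+O(\xi),\qquad
\langle g,h\rangle=-\tfrac\theta4(1-N^{-2})+O(\xi).
\]
For the first pair, $v_l\le1$ and $\sigma=2b-1$, so
$[\sigma,\sigma]\le7\theta+O(\gamma+\xi)$. For the second pair,
\[
\avg_l r_l^2=[r,r]\le N^{-4}+4\theta+O(\gamma+\xi)\le2N^{-4},
\]
provided that $\gamma$ and $\xi$ are small enough. For the third pair,
$v_l\le2N^2r_l+\frac18$. By Jensen's inequality,
\[
\avg_l r_l^{3/4}(3+v_l/2)\le4(2N^{-4})^{3/8}+N^2(2N^{-4})^{7/8}\le10N^{-3/2}.
\]
Since $g=Nr-1/N$ and $\sqrt N=100$, it follows that
$[g,h]\le\langle g,h\rangle+\theta/10+O(\gamma)$. Altogether,
\begin{align*}
0\le\left[g-\tfrac\sigma8,\,g-\tfrac\sigma8\right]
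&=[g,h]+\tfrac1{64}[\sigma,\sigma]\\
&\le\theta\left(-\frac{1-N^{-2}}4+\frac1{10}+\frac7{64}\right)+O(\gamma+\xi)
\le-\frac\theta{25}+O(\gamma+\xi).
\end{align*}
This is a contradiction when $\gamma$ and $\xi$ are sufficiently small absolute
constants.
\end{proof}

From now on, $\xi$ is the constant of Lemma \ref{reverse}.

\subsection{A Directed Distance}

For positive integers $m,t$, let $\calX=(\calA^m)^{t+1}$. A letter
$x=(u,z_1,\ldots,z_t)$ has the main word $u$ and the reference words
$z_1,\ldots,z_t$. Call a pair of letters $(x,x')$ {\it inconsistent} in each of
the following cases:
\begin{enumerate}
\item $(u,u')$ is neither equal, forward, nor backward;
\item $(u,u')$ is forward and some $(z_j,z'_j)$ is backward;
\item $(u,u')$ is backward and some $(z_j,z'_j)$ is forward.
\end{enumerate}
This property is symmetric in $x$ and $x'$. For $K\ge1$, define
\begin{equation}
d(x,x')=\begin{cases}
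K&\mbox{if $(x,x')$ is inconsistent,}\\
1&\mbox{if it is consistent and more pairs $(z_j,z'_j)$ are forward than backward,}\\
0&\mbox{otherwise.}
\end{cases}
\end{equation}
Note that $d(x,x)=0$ and that $d$ is not symmetric in general. For sequences, put
$d(\bx,\bx')=\sum_{i=1}^nd(x_i,x'_i)$.

\begin{proposition}
\label{core}
For every $0<\epsilon\le\frac1{10}$, there exist $m,t,K$ and
$\eta\in(0,\epsilon)$ such that the following hold for every $n$.
\begin{enumerate}
\item[(a)] There is a code in $\calX^n$ of size at least $q^{(1-2\eta)mn}$ in
which all distinct codewords satisfy
$\max\{d(\bx,\bx'),d(\bx',\bx)\}\ge(1-\epsilon)n$.
\item[(b)] Every code in $\calX^n$ of size at least $q^{(1-4\eta)mn}$ contains
distinct codewords with $d(\bx,\bx')\le(1+\epsilon)n$ and
$d(\bx',\bx)\le\epsilon n$.
\end{enumerate}
\end{proposition}

Part (b) needs two more lemmas.

\subsection{Conditioning and Coupling}

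Let $\bX$ be a random element of $\calX^n$. Its main words $U_1,\ldots,U_n$ are
the rows of an array $\bU\in\calA^{n\times m}$. Its reference words are $Z_{ij}$,
$i\in[n]$, $j\in[t]$.

Given $k$ and $\delta$, let $J=\lceil k^2\delta^{-2}\ln q\rceil$. By {\it
pinning} we mean the following way of enlarging a side information variable $V$.
Independently for each reference word, choose a number uniformly from
$\{0,\ldots,J-1\}$, and choose that many independent uniform positions in the
word. All these choices are independent of $(\bX,V)$. Append to $V$ the choices
and the symbols found at the chosen positions. Given the choices, the appended
symbols take at most $q^{ntJ}$ values.

\begin{lemma}
\label{pin}
After pinning, $\Phi_k(Z_{ij}|V)\le\delta$ for all $i,j$.
\end{lemma}

\begin{proof}
Fix a reference word $Z$. Let $V_0$ consist of the old side information and the
data appended for the other words. For independent uniform positions
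$l_1,l_2,\ldots$, put
\[
H_a=H(Z_{l_{a+1}}\,|\,V_0,\,l_1,\ldots,l_{a+1},\,Z_{l_1},\ldots,Z_{l_a}).
\]
By exchangeability, $\ln q\ge H_0\ge H_1\ge\cdots\ge0$. Suppose that $a$ symbols
of $Z$ have been revealed. The expected divergence between the joint conditional
law of $k$ further symbols and the product of their marginals is
$kH_a-(H_a+\cdots+H_{a+k-1})\le k(H_a-H_{a+k})$. Its average over $0\le a<J$ is
at most $k^2(\ln q)/J\le\delta^2$. Pinsker's and Jensen's inequalities finish the
proof.
\end{proof}

The next lemma couples $\bU$ to a uniform array. If the relative entropy deficit
of $\bU$ is of order $\eta$, Marton's coupling leaves $O(\eta n)$ badly matched
rows. This is too many for us, since each such row may cost $K$, which will be of
order $1/\eta$. We reduce their number by an arbitrary factor $T$, at the price
of freezing some rows.

\begin{lemma}
\label{couple}
There are absolute constants $\kappa\in\mathbb N$ and $c_0\ge1$ with the
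following property. Fix $\eta,\delta>0$ and positive integers $t,k,T$, and let
$m$ be a sufficiently large multiple of $\kappa$. For every $n$ and every $\bX$
with $H(\bU)\ge(1-5\eta)mn\ln q$, there are random variables $V$ and $\bA$,
jointly distributed with $\bX$, such that:
\begin{enumerate}
\item[(i)] $\bA$ is uniform on $\calA^{n\times m}$ and independent of $V$;
\item[(ii)] $V$ determines a set $\calF\subseteq[n]$ and all rows $U_i$ with
$i\notin\calF$, and $\bE(n-|\calF|)\le c_0T\eta n$;
\item[(iii)] $\bE|\{i\in\calF:d_{\rm H}(U_i,A_i)>\xi m/4\}|\le c_0\eta n/T$;
\item[(iv)] $\Phi_k(Z_{ij}|V)\le\delta$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa=\lceil16/\xi\rceil$, $\lambda=(\xi/16)^2$ and
$c_0=1+6\kappa^2(\ln q)/\lambda$. Write $m=\kappa\ell$, and take $m$ so large that
\begin{equation}
\label{mlarge}
T(\ln2+tJ\ln q)\le\eta m\ln q,\qquad \frac{16}{\xi^2m}\le\frac\eta T .
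\end{equation}
Split the columns into $\kappa$ consecutive {\it slabs} of width $\ell$. The part
of a row in a slab is a {\it cell}. Let $\bU^s$, $\bU^{<s}$ and $\bU^{\ge s}$
denote the parts of $\bU$ in slab $s$, before it, and from it onward. A subscript
restricts the rows.

\medskip\noindent{\it Step 1: the scan.}
Suppose that $V$ determines a set $\calF$ of free rows, as well as the contents
of all other rows. We read the entries of the free rows one at a time, slab after
slab. The {\it deficit} of an entry is $\ln q-H(P)$, where $P$ is its conditional
law given $V$ and the entries already read. This is the divergence of $P$ from
the uniform distribution. A cell is {\it heavy} if the deficits of its entries
add up to more than $\lambda\ell$.

Let $I_s$ be the set of free rows having a heavy cell before slab $s$. In slab
$s$, we read the rows of $I_s$ first and then the other free rows, using the
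natural order within each group. This defines the scan recursively, and $I_s$ is
a function of $(V,\bU^{<s})$. Let $I$ be the set of free rows with at least one
heavy cell, and $I^*$ the set of those with at least two. Define
\begin{align*}
\Psi_s(V)&=(\kappa-s+1)\ell\ln q\cdot\bE|\calF|-H(\bU^{\ge s}|\bU^{<s},V),\\
\Gamma_s(V)&=\ell\ln q\cdot\bE|I_s|-H(\bU^s_{I_s}|\bU^{<s},V).
\end{align*}
By the chain rule, $\Psi_s$ is the expected total deficit in slabs
$s,\ldots,\kappa$. Since the rows of $I_s$ are read first, $\Gamma_s$ is the
expected total deficit of their cells in slab $s$. Both are non--negative,
$\Psi_s\le\Psi_1$, and
\begin{equation}
\label{counts}
\bE|I|\le\frac{\Psi_1(V)}{\lambda\ell},\qquad
\bE|I^*|\le\frac1{\lambda\ell}\sum_{s=1}^\kappa\Gamma_s(V).
\end{equation}

\medskip\noindent{\it Step 2: freezing.}
To {\it freeze} means to replace $V$ by $V^+=(V,I,\bU_I)$ and $\calF$ by
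$\calF\setminus I$. Since $H(I)\le n\ln2$,
\[
H(\bU^{\ge s}|\bU^{<s},V)\le n\ln2+H(\bU_I^{\ge s}|\bU^{<s},V,I)
+H(\bU^{\ge s}|\bU^{<s},V^+).
\]
Recall that $I_s\subseteq I$. In the middle term, bound the entropy of
$\bU^s_{I_s}$ by dropping the conditioning on $I$, and bound that of every other
entry by $\ln q$. This shows that the middle term is at most
$(\kappa-s+1)\ell\ln q\cdot\bE|I|-\Gamma_s(V)$. Hence
\begin{equation}
\label{drop}
\Psi_s(V^+)\le\Psi_s(V)-\Gamma_s(V)+n\ln2 .
\end{equation}
Pinning leaves $\calF$ unchanged and increases $\Psi_s$ by at most $ntJ\ln q$.

Start with constant $V$ and $\calF=[n]$, so that $\Psi_s\le5\eta mn\ln q$ for all
$s$. Perform $T$ rounds, each consisting of pinning, scanning and freezing. By
(\ref{mlarge}) and (\ref{drop}), each $\Psi_s$ stays at most $6\eta mn\ln q$.
Since $\Psi_s\ge0$, the sum of $\Gamma_s$ over the $T$ rounds is also at most
$6\eta mn\ln q$. By (\ref{counts}), every round has $\bE|I|\le c_0\eta n$, and
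some round has
\begin{equation}
\label{twice}
\bE|I^*|\le\frac{\kappa\cdot6\eta mn\ln q}{\lambda\ell T}=\frac{(c_0-1)\eta n}T .
\end{equation}
Fix such a round, and take $V$ and $\calF$ as they are just after its pinning
step. Then (ii) holds, and (iv) follows from Lemma \ref{pin}.

\medskip\noindent{\it Step 3: the coupling.}
Run the scan for this $V$. Whenever an entry with conditional law $P$ is read,
generate the corresponding entry of $\bA$ from it, with fresh randomness, by a
maximal coupling of $P$ and the uniform distribution. Earlier entries of $\bA$
depend only on $V$, on earlier entries of $\bU$, and on independent randomness.
So $P$ is also the conditional law of the current entry of $\bU$ given the whole
history, and the new entry of $\bA$ is uniform given that history. Fill the rows
outside $\calF$ with independent uniform symbols. Successive conditioning gives
(i).

Let $e$ denote the conditional probability, given the history, that the two
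entries at a step differ. By Pinsker's inequality, $e$ is at most the square root
of the deficit. By Cauchy--Schwarz, the sum of $e$ over a cell that is not heavy
is at most $\ell\sqrt\lambda$. For a row in $\calF\setminus I^*$, the sum of $e$
is therefore at most $\ell+m\sqrt\lambda\le\xi m/8$.

For a fixed row, the number of disagreements minus the sum of $e$ is a sum of
martingale differences, with variance at most $m/4$. By Chebyshev's inequality,
it exceeds $\xi m/8$ with probability at most $16/(\xi^2m)\le\eta/T$. Together
with (\ref{twice}), this proves (iii).
\end{proof}

\subsection{Proof of Proposition \ref{core}}

We choose the constants in the following order. First, let
\[
T=\lceil160c_0/\epsilon\rceil,\qquad\eta=\frac1{8c_0T},\qquad K=\frac{10}\eta .
\]
Next, choose $t$ such that $4(2e^{-t\eta^2/50})^{\eta/20}<1$. Put
$p=\epsilon\eta/(160t)$, and take $k,\delta$ from Lemma \ref{reverse}. These
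determine $J$. Finally, choose $m$ so that Lemma \ref{couple} applies, so that
$\eta m\ge tJ+1$, and so that the empirical distribution of $m$ independent
samples of $Q$ is within $\xi/2$ of $Q$ with probability at least
$1-\epsilon\eta/160$. None of these constants depends on $n$.

\medskip\noindent{\it Part (a).}
Given a map $\pi:[n]\times[t]\to[n]$ and a set $I\subseteq[n]$, call an index $i$
{\it accurate} for $I$ if
\[
\left|\frac{|\{j:\pi(i,j)\in I\}|}t-\frac{|I|}n\right|\le\frac\eta{10}.
\]
There is a map $\pi$ such that every $I$ has at most $\eta n/20$ inaccurate
indices. Indeed, for a uniformly random $\pi$, Hoeffding's inequality and the
union bound show that this fails with probability at most
$2^n\cdot2^n(2e^{-t\eta^2/50})^{\eta n/20}<1$.

Choose greedily a family of arrays in $\calA^{n\times m}$, any two of which differ
in at least $\eta n$ rows. Each choice excludes at most $2^nq^{\eta mn}$ arrays,
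so the family has at least $q^{(1-2\eta)mn}$ members. Turn each array
$(u_1,\ldots,u_n)$ into the codeword whose $i$--th letter is
\[
x_i=(u_i,u_{\pi(i,1)},\ldots,u_{\pi(i,t)}).
\]

Consider distinct codewords $\bx,\bx'$. If at least $\eta n/10$ of their letter
pairs are inconsistent, then $d(\bx,\bx')\ge n$. Suppose that fewer are. Let
$I_+$ and $I_-$ be the sets of indices at which $(u_i,u'_i)$ is forward and
backward, respectively. Then $|I_+|+|I_-|>0.9\eta n$. Interchanging the codewords
if necessary, we may assume that $|I_+|>0.45\eta n$.

Call an index {\it regular} if it is accurate for both $I_+$ and $I_-$. All but
at most $\eta n/10$ indices are regular. At a regular index, more than
$0.35\eta t$ reference pairs are forward. So every regular index in $I_-$ gives
an inconsistent pair of letters, and consequently $|I_-|<0.2\eta n$. It follows
that fewer than $0.3\eta t$ reference pairs are backward at a regular index.
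Thus $d(x_i,x'_i)\ge1$ at every regular index, and
$d(\bx,\bx')\ge(1-\eta/10)n\ge(1-\epsilon)n$.

\medskip\noindent{\it Part (b).}
Let the code have at least $q^{(1-4\eta)mn}$ codewords. We will construct two
random codewords $\bX,\bX'$ and a random set $\calF$ such that $U_i=U'_i$ for
$i\notin\calF$. Put
\[
B=|\{i\in\calF:(U_i,U'_i)\mbox{ is not forward}\}|
+|\{(i,j):(Z_{ij},Z'_{ij})\mbox{ is backward}\}|.
\]
At all but at most $B$ indices, the main pair is equal or forward, and no
reference pair is backward. At such an index, $d(X_i,X'_i)\le1$ and
$d(X'_i,X_i)=0$. Hence $d(\bX,\bX')\le n+KB$ and $d(\bX',\bX)\le KB$. It is
therefore enough to show that, with positive probability,
\begin{equation}
\label{goal}
\bX\ne\bX'\quad\mbox{and}\quad B\le\epsilon\eta n/10 .
\end{equation}

Suppose first that at least $q^{\eta mn}$ codewords have the same array of main
words. Let $\bX$ be uniform on these codewords, and let $\calF=\emptyset$. Obtain
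$V$ by pinning, starting from no side information. Let $\bX'$ be a conditionally
independent copy of $\bX$ given $V$. Lemma \ref{reverse} applies to every pair of
reference words, so $\bE B\le ntp=\epsilon\eta n/160$. Given the pinned
positions, the pinned symbols divide these codewords into at most $q^{ntJ}$
classes. Therefore
\[
\Pr\{\bX=\bX'\}\le q^{ntJ-\eta mn}\le\tfrac14,
\]
and Markov's inequality gives (\ref{goal}) with positive probability.

Otherwise, the code has at least $q^{(1-5\eta)mn}$ different arrays of main
words. Keep one codeword for each array, and let $\bX$ be uniform on the kept
codewords. Take $V$, $\calF$ and $\bA$ from Lemma \ref{couple}. Generate $\bA'$
from $\bA$ entry by entry, with fresh randomness, so that the pairs of
corresponding entries are independent with law $Q$. Then generate $\bX'$ from
$(\bA',V)$, with fresh randomness, using the conditional law of $\bX$ given
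$(\bA,V)$.

Both $\bA$ and $\bA'$ are uniform and independent of $V$. Hence $(\bX',\bA',V)$
has the same law as $(\bX,\bA,V)$. In particular, $\bX'$ is a codeword,
$U'_i=U_i$ outside $\calF$, and Lemma \ref{couple}(iii) also holds for
$(\bU',\bA')$. Given $V$, the two codewords are obtained by independent
randomized processing of $\bA$ and $\bA'$. By the extension of (\ref{hyper}) and
by Lemma \ref{couple}(iv), Lemma \ref{reverse} applies to every pair of reference
words.

For $i\in\calF$, the pair $(U_i,U'_i)$ is forward whenever
\[
d_{\rm H}(U_i,A_i)\le\frac{\xi m}4,\qquad
d_{\rm H}(U'_i,A'_i)\le\frac{\xi m}4,\qquad
\|\hat P_{A_iA'_i}-Q\|\le\frac\xi2 .
\]
It follows that
\[
\bE B\le\frac{2c_0\eta n}T+\frac{\epsilon\eta n}{160}+ntp
\le\frac{\epsilon\eta n}{40}.
\]
By Markov's inequality, $\Pr\{B>\epsilon\eta n/10\}\le\frac14$, and
$\Pr\{|\calF|\le n/2\}\le2c_0T\eta=\frac14$. Outside these two events,
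$|\calF|>B$. Then some main pair is forward, and so $\bX\ne\bX'$. This proves
(\ref{goal}) with positive probability, and hence the proposition.\qed

\subsection{The Channel}

Fix $0<\epsilon\le\frac1{10}$, and take $\calX$, $d$, $K$, $m$ and $\eta$ from
Proposition \ref{core}. Put
\[
R_1=(1-3\eta)m\ln q,\qquad R_2=(1-2\eta)m\ln q .
\]
Let $\calY$ consist of all subsets of $\calX$ with one or two elements. Choose
$L$ such that $\ln|\calY|+R_2\le\epsilon L$, and define
\begin{equation}
c(x,y)=\begin{cases}d(x,x')&\mbox{if }y=\{x,x'\},\\
K/\epsilon&\mbox{if }x\notin y,\end{cases}
\qquad\quad
W(y|x)=\frac{e^{-Lc(x,y)}}{\sum_{y'\in\calY}e^{-Lc(x,y')}} .
\end{equation}
Here $x'=x$ is allowed. The channel is positive. Since $c(x,\{x\})=0$, the
denominator lies between $1$ and $|\calY|$.

We first bound $E(R_2)$ from below. For all $x,x'$,
\begin{equation}
\label{chernoff}
\sum_yW^{1-\epsilon}(y|x)W^\epsilon(y|x')\le|\calY|\,e^{-L(1-\epsilon)d(x,x')} .
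\end{equation}
This is clear if $x=x'$. If $x\ne x'$, the output $\{x,x'\}$ contributes at most
$e^{-L(1-\epsilon)d(x,x')}$. Every other output omits $x$ or $x'$, and so
contributes at most $e^{-LK}$.

Apply (\ref{chernoff}) at every position to two codewords of the code in
Proposition \ref{core}(a), ordered so that $d(\bx,\bx')\ge(1-\epsilon)n$. We get
\[
\sum_{\by}\min\{W(\by|\bx),W(\by|\bx')\}\le|\calY|^ne^{-nL(1-\epsilon)^2}.
\]
The left side bounds the pairwise ML error probability in both directions.
Keeping $\lceil e^{nR_2}\rceil$ codewords and using the union bound, we obtain
\begin{equation}
\label{lower}
E(R_2)\ge(1-\epsilon)^2L-\ln|\calY|-R_2\ge(1-3\epsilon)L .
\end{equation}

For the converse, consider any code sequence of rate $R_1$, and fix
$\beta\in(0,1]$. Keep the half of each code with the smallest conditional error
probabilities under the likelihood decoder of the full code. Each kept codeword
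has error probability at most $2P_\beta(\calC_n)$. For large $n$, Proposition
\ref{core}(b) applies to this half and gives a pair $\bx,\bx'$. The output
sequence with $y_i=\{x_i,x'_i\}$ satisfies
\begin{equation}
\label{output}
W(\by|\bx)\ge|\calY|^{-n}e^{-nL(1+\epsilon)},\qquad
W(\by|\bx')\ge|\calY|^{-n}e^{-nL\epsilon}.
\end{equation}
Keeping only this output in the Bhattacharyya sum gives
\begin{equation}
\label{upper1}
\DB(R_1)\le\left(\tfrac12+\epsilon\right)L+\ln|\calY|
\le\left(\tfrac12+2\epsilon\right)L .
\end{equation}
Now suppose that $\bx'$ is sent. Keeping only this output and the single
competitor $\bx$, and using (\ref{output}), we find
\begin{align*}
2P_\beta(\calC_n)&\ge W(\by|\bx')\,
\frac{W^\beta(\by|\bx)}{W^\beta(\by|\bx)+W^\beta(\by|\bx')}\\
&\ge\tfrac12\min\left\{W(\by|\bx'),\ W^{1-\beta}(\by|\bx')W^\beta(\by|\bx)\right\}
\ge\tfrac12|\calY|^{-n}e^{-nL(\beta+\epsilon)} .
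\end{align*}
Hence
\begin{equation}
\label{upper2}
E_\beta(R_1)\le(\beta+2\epsilon)L .
\end{equation}

By monotonicity, the bounds (\ref{lower}), (\ref{upper1}) and (\ref{upper2}) hold
at every $R\in[R_1,R_2]$, and $R\le\epsilon L$ there. Finally,
$(b+2\epsilon)/(1-3\epsilon)\le b+8\epsilon$ for every $b\in[0,1]$. We obtain
(\ref{main1})--(\ref{main3}) with $8\epsilon$ in place of $\epsilon$. Since
$\epsilon$ can be arbitrarily small, Theorem \ref{main} follows.\qed

\end{document}
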